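# Peskun's theorem by time reversal

Claude

*Autonomous unpublished manuscript*

## Summary

Peskun (1973) showed that if two irreducible Markov chains on a finite set are reversible with respect to the same distribution, and one is at least as likely as the other to make each move between distinct states, then its sample averages have no larger asymptotic variance. We give a short proof from the definition of that variance. Steps of the first chain are marked at random so as to imitate the second, and the path is read backwards. The difference of the two asymptotic variances then appears as a third asymptotic variance. No matrix formula for the variance, Dirichlet form or variational principle is used. With one further step, the argument covers square-integrable functions of stationary reversible chains on standard Borel spaces, without spectral theory.

*Some key words:* Asymptotic variance; Markov chain Monte Carlo; Peskun ordering; Time reversal.

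## 1. Introduction

Let $\pi$ be a positive probability distribution on the states $0,1,\ldots,S$, and let $f$ be a real function on these states. If $X_1,X_2,\ldots$ is an irreducible Markov chain whose transition matrix $\mathbf P=\{p_{ij}\}$ satisfies the reversibility condition

$$\pi_ip_{ij}=\pi_jp_{ji},\tag{1}$$

then $E_\pi(f)$ may be estimated by $F_N/N$, where $F_N=f(X_1)+\cdots+f(X_N)$. The usual measure of precision is the asymptotic variance

$$v(f,\mathbf P)=\lim_{N\to\infty}N^{-1}\operatorname{var}(F_N).\tag{2}$$

Write $\mathbf P_2\leqslant\mathbf P_1$ when $p^{(2)}_{ij}\leqslant p^{(1)}_{ij}$ for all $i\ne j$. For two such chains, Peskun (1973, Theorem 2·1·1) proved that $\mathbf P_2\leqslant\mathbf P_1$ implies $v(f,\mathbf P_1)\leqslant v(f,\mathbf P_2)$. He deduced that the Metropolis acceptance rule is the best in the family of Hastings (1970).

Peskun differentiated a matrix formula for (2). Tierney (1998) extended the theorem to general state spaces using spectral theory. Neal & Rosenthal (2025) and Salmon & Rosenthal (2026) give self-contained accounts based on a spectral formula for (2) and the monotonicity of operator inversion. Neal (2004) gives a longer, probabilistic proof, which treats one pair of states at a time, cuts the path into blocks and appeals to stratified sampling.

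The simplest earlier proof known to us is the variational one; see Caracciolo, Pelissetto & Sokal (1990), the exposition of Sherlock (2018), and the variant of Huang & Mao (2020). For $E_\pi(f)=0$, with the inner product of $L^2(\pi)$, it establishes and combines three identities:

$$
\begin{aligned}
v(f,\mathbf P)&=2\langle f,(\mathbf I-\mathbf P)^{-1}f\rangle-\langle f,f\rangle,\\
\langle f,(\mathbf I-\mathbf P)^{-1}f\rangle&=\sup_h\,\{2\langle f,h\rangle-\langle h,(\mathbf I-\mathbf P)h\rangle\},\\
\langle h,(\mathbf I-\mathbf P)h\rangle&=\tfrac12\sum_{i,j}\pi_ip_{ij}\{h(i)-h(j)\}^2.
\end{aligned}
$$

Our aim is to do without all three. The standard martingale argument for the existence of the limit (2) already proves Peskun's theorem, once it is applied to a randomly chosen subset of the steps. The only new cross term changes sign under time reversal, and so has mean zero.

The ingredients are classical. The martingale is that of Gordin & Lifšic (1978). The orthogonality of functionals that are even and odd under time reversal was used by De Masi, Ferrari, Goldstein & Wick (1989) to study diffusion constants. It is closely related to the forward–backward decomposition of Lyons & Zheng (1988), recently applied to Markov chain variances by Brown, Rosenthal & Zhou (2026). Neal (2004) also marks transitions, using them to delimit his blocks. Finally, carrying a solution for one chain over to the other parallels the derivation of Rayleigh's monotonicity law from Thomson's principle (Doyle & Snell, 1984). What we believe to be new is the combination of these ideas into the proof below, and the resulting identity (6).

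## 2. The comparison of two chains

### 2·1. *The asymptotic variance*

Subtracting a constant from $f$ does not affect (2), so we take $E_\pi(f)=0$. We write $\|f\|^2=E_\pi(f^2)$.

As is well known, we may also suppose that $X_1$ has distribution $\pi$. For completeness, here is the reason. Start the chain at $i$, and let $\tau$ be the number of steps it takes to reach $j$. Since the chain is finite and irreducible, $E(\tau^2)<\infty$. The sum $f(X_{\tau+1})+\cdots+f(X_{\tau+N})$ is distributed as $F_N$ for a start at $j$, and differs from $F_N$ by at most $2\tau\max|f|$. Thus a change of initial state, and hence of initial distribution, alters $E(F_N)$ and $\{E(F_N^2)\}^{1/2}$ by amounts bounded in $N$. A finite limit (2) for the stationary chain is therefore the limit for every initial distribution.

**Theorem 2·1·1** (Peskun). *Let $\mathbf P_1$ and $\mathbf P_2$ be irreducible transition matrices on $0,1,\ldots,S$, possibly periodic, which satisfy* (1) *for the same positive distribution $\pi$. If $\mathbf P_2\leqslant\mathbf P_1$, then for every $f$ both limits* (2) *exist, and*

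$$v(f,\mathbf P_1)\leqslant v(f,\mathbf P_2).$$

*Proof.* Choose a function $g$ with

$$g-\mathbf P_2g=f.\tag{3}$$

To see that one exists, note that a function fixed by $\mathbf P_2$ is constant, because its maximum spreads to every accessible state. The range of $\mathbf I-\mathbf P_2$ thus has dimension $S$. It lies in the $S$-dimensional space of functions with mean zero, and so equals that space.

(i) *Mark the steps.* Put $r_{ij}=p^{(2)}_{ij}/p^{(1)}_{ij}$ if $i\ne j$ and $p^{(1)}_{ij}>0$, and $r_{ij}=1$ otherwise. Then $0\leqslant r_{ij}\leqslant1$ by hypothesis, and $r_{ij}=r_{ji}$ by (1).

Run the stationary $\mathbf P_1$ chain $X_1,\ldots,X_N$. Given the path, mark its steps independently, a step from $i$ to $j$ being marked with probability $r_{ij}$. Let $Y_t=X_{t+1}$ if the step from time $t$ to $t+1$ is marked, and $Y_t=X_t$ if it is not. Then

$$G_N=\sum_{t=1}^{N-1}\{g(Y_t)-g(X_t)\}$$

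is the total change in $g$ over the marked steps.

Condition on $X_1,\ldots,X_t$ and the marks between them, with $X_t=i$. Then $Y_t=j$ with probability $p^{(1)}_{ij}r_{ij}=p^{(2)}_{ij}$ for each $j\neq i$, so the distribution of $Y_t$ is the $i$th row of $\mathbf P_2$. By (3), the variables

$$D_t=f(X_t)+g(Y_t)-g(X_t)$$

have conditional mean zero, and are therefore uncorrelated. Their common variance $\sigma^2$ does not depend on $\mathbf P_1$, since $(X_t,Y_t)$ has distribution $\pi_ip^{(2)}_{ij}$. Summing gives

$$F_N+G_N=D_1+\cdots+D_{N-1}+f(X_N).\tag{4}$$

(ii) *Reverse the path.* By (1) and the symmetry of $r_{ij}$, the marked path has the same distribution when read backwards. Reading it backwards preserves $F_N$ and changes the sign of $G_N$. Hence $E(F_NG_N)=0$, and (4) gives

$$E(F_N^2)+E(G_N^2)=N\sigma^2+O(N^{1/2}).\tag{5}$$

(iii) *Identify $\sigma^2$.* Apply (5) with $\mathbf P_2$ in place of $\mathbf P_1$. Every step is now marked, so that $G_N=g(X_N)-g(X_1)$ is bounded. Thus $v(f,\mathbf P_2)$ exists and equals $\sigma^2$. This shows that the limit (2) exists for any irreducible reversible matrix, in particular for $\mathbf P_1$. Returning to (5) for the $\mathbf P_1$ chain, we obtain

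$$v(f,\mathbf P_2)-v(f,\mathbf P_1)=\lim_{N\to\infty}N^{-1}E(G_N^2)\geqslant0.\tag{6}$$

This completes the proof. $\square$

Equation (5) explains the result. A fixed variance $\sigma^2$ per step is shared between $F_N$ and $G_N$. Under $\mathbf P_2$ the sum $G_N$ telescopes, and $F_N$ bears all of it. The additional moves made by $\mathbf P_1$ leave gaps in the telescoping sum, and whatever variance $G_N$ gains from these gaps is lost by $F_N$.

The marking requires the entrywise ordering assumed by Peskun. The variational proof applies also under the weaker assumption that the quadratic forms $\langle h,(\mathbf I-\mathbf P)h\rangle$ are ordered, a case which we do not treat.

### 2·2. *The optimum acceptance rule*

In Hastings's method a move from $i$ to $j\neq i$ is proposed with probability $q_{ij}$ and accepted with probability $\alpha_{ij}$, chosen so that $p_{ij}=q_{ij}\alpha_{ij}$ satisfies (1). The Metropolis rule, which corresponds to the symmetric function $s^{(M)}_{ij}$ in Peskun's notation, gives the transition matrix $\mathbf P^{(M)}$ with

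$$\pi_ip^{(M)}_{ij}=\min(\pi_iq_{ij},\,\pi_jq_{ji})\qquad(i\ne j).$$

Its optimality follows as in the original paper.

**Theorem 2·2·1** (Peskun). *Fix a proposal matrix $\mathbf Q=\{q_{ij}\}$ on $0,1,\ldots,S$. If an acceptance rule gives an irreducible matrix $\mathbf P$ satisfying* (1), *then $v(f,\mathbf P^{(M)})\leqslant v(f,\mathbf P)$ for every $f$.*

*Proof.* For $i\ne j$, the number $\pi_ip_{ij}=\pi_jp_{ji}$ exceeds neither $\pi_iq_{ij}$ nor $\pi_jq_{ji}$. Hence $\mathbf P\leqslant\mathbf P^{(M)}$. In particular $\mathbf P^{(M)}$ is irreducible. It satisfies (1) by its definition, so Theorem 2·1·1 applies. $\square$

### 2·3. *General state spaces*

On a general space, (3) may have no square-integrable solution. An approximate solution is enough, however, and we use the averaged one of Wu & Woodroofe (2004). This recovers the extension due to Tierney (1998), including the existence of the limits.

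**Theorem 2·3·1** (Tierney). *Let $P_1$ and $P_2$ be Markov kernels on a standard Borel space, reversible with respect to a probability measure $\pi$. Suppose that, for $\pi$-almost every $x$,*

$$P_2(x,B\setminus\{x\})\leqslant P_1(x,B\setminus\{x\})$$

*for all measurable $B$. If $f\in L^2(\pi)$ and both chains start from $\pi$, then the limits* (2) *exist in $[0,\infty]$, and $v(f,P_1)\leqslant v(f,P_2)$.*

*Proof.* Again take $E_\pi(f)=0$, and let $E_k$ denote expectation for the stationary $P_k$ chain. The measures $\mu_k(dx,dy)=\pi(dx)P_k(x,dy)$ are symmetric, and $\mu_2\leqslant\mu_1$ off the diagonal. The density $r=d\mu_2/d\mu_1$ may therefore be taken there to be symmetric, with values in $[0,1]$. Put $r=1$ on the diagonal, and mark the steps of the $P_1$ chain using $r$. The distribution of $(X_t,Y_t)$ agrees with $\mu_2$ off the diagonal and has the same first marginal, so it equals $\mu_2$.

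For $g\in L^2(\pi)$, put $h=g-P_2g$, and let $\sigma(g)$ be the norm of $g(y)-P_2g(x)$ in $L^2(\mu_2)$. Steps (i) and (ii) apply with $h$ in place of $f$. Discarding $E(G_N^2)$ and using the triangle inequality in (4), we find that

$$\Big[E_1\Big\{\sum_{t=1}^Nh(X_t)\Big\}^2\Big]^{1/2}\leqslant N^{1/2}\sigma(g)+\|h\|.\tag{7}$$

Now let $g_0=0$ and $g_k=f+P_2g_{k-1}=f+P_2f+\cdots+P_2^{k-1}f$. Then

$$F_n=g_n(X_1)+\sum_{t=1}^{n-1}\{g_{n-t}(X_{t+1})-P_2g_{n-t}(X_t)\}.$$

For the $P_2$ chain the $n$ terms on the right are orthogonal, so that

$$V_n:=E_2(F_n^2)=\|g_n\|^2+\sum_{k=1}^{n-1}\sigma(g_k)^2.\tag{8}$$

Take $g=(g_0+\cdots+g_{n-1})/n$. Since $g_k-P_2g_k=f-P_2^kf$, we have $h=f-g_n/n$. By (8) and the convexity of $\sigma(\cdot)^2$,

$$\sigma(g)^2\leqslant V_n/n,\qquad\|h-f\|^2\leqslant V_n/n^2.$$

Let $L=\liminf V_n/n$, and suppose first that $L<\infty$. Keep $N$ fixed in (7), and let $n\to\infty$ along a subsequence on which $V_n/n\to L$. Then $h\to f$ in $L^2(\pi)$, and so $\{E_1(F_N^2)\}^{1/2}\leqslant(NL)^{1/2}+\|f\|$. It follows that

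$$\limsup_{N\to\infty}N^{-1}E_1(F_N^2)\leqslant\liminf_{n\to\infty}n^{-1}E_2(F_n^2),\tag{9}$$

which is trivially true also when $L=\infty$. Applied to the pairs $(P_1,P_1)$ and $(P_2,P_2)$, inequality (9) shows that both limits exist. Applied to $(P_1,P_2)$, it orders them. $\square$
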